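\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sym}{\operatorname{sym}}

\begin{document}

\title{On the Statistical Gap Between Pure and Semi-Random Mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the semi-random Gaussian mixture model, an adversary may move every point towards the center of its own cluster. Awasthi and Vijayaraghavan, who introduced the model, left open whether it can be separated from the pure mixture by a lower bound that holds for all procedures. We show that it can, already for two spherical components, and we determine the size of the gap. If the centers in $\R^d$ are at distance $\Delta$, then about $16d/\Delta^4$ pure samples suffice to cluster better than chance. Against the adversary the threshold is $d\exp((2\ln^2 2+o(1))/\Delta^2)$ as $\Delta\to0$, with matching upper and lower bounds. For estimation of the centers the gap persists up to separation of order $\sqrt{L}$, where $L=\min(d,\ln N)$. The optimal error from $N\ge d^2$ samples is $\exp(-\Theta(\Delta\sqrt L))$ instead of $\sqrt{d/N}$. In particular, the centers are not identifiable even from infinitely many samples.
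\end{abstract}

\section{Introduction}

Mixtures of Gaussians are the standard test bed for clustering methods. A guarantee proved for such a mixture may, however, depend on details of the distribution that no real data set has. One way to expose this dependence is to let an adversary modify the sample in a manner that ought to make the task easier, and to ask whether the guarantee survives.

Awasthi and Vijayaraghavan \cite{AV} proposed to let the adversary contract each point towards its own center. We work with the simplest case of their model.

\begin{definition}\label{def:model}
Let $\mu\in\R^d$. Let $\sigma_1,\dots,\sigma_N$ be uniform signs and $g_1,\dots,g_N$ standard Gaussian vectors, all independent. A \emph{semi-random sample} consists of the points
$$x_i=\sigma_i(\mu+\lambda_i g_i),\qquad i=1,\dots,N,$$
where the factors $\lambda_i\in[0,1]$ are chosen by an adversary who sees $\mu$ and all $\sigma_j,g_j$. The sample is \emph{pure} if all $\lambda_i=1$. We write $m=\|\mu\|$ and call $2m$ the \emph{separation}.
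\end{definition}

To someone who knows $\mu$, such an adversary is harmless. A point on the correct side of the bisector of $\pm\mu$ stays there, and some other points join it. We are interested in what happens when $\mu$ has to be learned. We consider two tasks, with no limit on computation.

\begin{definition}\label{def:threshold}
The \emph{overlap} of a labeling $\hat\sigma\in\{\pm1\}^N$ is $N^{-1}|\sum_i\hat\sigma_i\sigma_i|$. The \emph{clustering threshold} $\alpha^*(\Delta)$ is the infimum of those $\alpha$ for which some procedure, given $\Delta$ and $N=\lceil\alpha d\rceil$ points, has expected overlap bounded away from zero as $d\to\infty$, uniformly over all $\mu$ with separation $\Delta$ and all adversaries.
\end{definition}

\begin{definition}\label{def:error}
The \emph{estimation error} $\varepsilon^*(\Delta,d,N)$ is the infimum of those $\varepsilon$ for which some estimator satisfies $\min(\|\hat\mu-\mu\|,\|\hat\mu+\mu\|)\le\varepsilon$ with probability at least $2/3$, for all $\mu$ with separation at least $\Delta$ and all adversaries.
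\end{definition}

For pure samples, principal component analysis clusters better than chance as soon as $\alpha>16/\Delta^4$ \cite{BN,BMVVX}. For $\Delta\ge1$ the estimation error is of order $\sqrt{d/N}$; see \cite{WZ}.

Awasthi and Vijayaraghavan proved that the adversary can make every locally optimal $k$-means clustering misclassify points. They asked for a statistical lower bound, valid for all procedures, that would separate the recovery guarantees of the two models. We prove such a separation for both tasks.

The contributions of this paper are the following.
\begin{itemize}
\item We determine the growth of the clustering threshold, including the constant in the exponent (Theorems \ref{thm:clusterupper} and \ref{thm:clusterlower}):
$$\lim_{\Delta\to0}\Delta^2\ln\alpha^*(\Delta)=2\ln^22 .$$
So helpful changes turn a polynomial sample requirement into an exponential one.
\item We determine the estimation error up to the constant in the exponent (Theorems \ref{thm:estupper} and \ref{thm:estlower}). With $L=\min(d,\ln N)$,
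$$\varepsilon^*(\Delta,d,N)=\exp\bigl(-\Theta(\Delta\sqrt L)\bigr)\qquad\text{for } N\ge d^2,\ 1\le\Delta\le c\sqrt L .$$
At a fixed separation this is slower than every power of $N$, and in a fixed dimension it does not tend to zero.
\item The lower bounds use adversaries that treat the points independently, by a fixed and publicly known rule. The upper bounds hold against all adversaries.
\item The threshold stays exponential in $1/\Delta^2$ when no point moves by more than one percent of its distance to the center (Section \ref{sec:threshold}).
\end{itemize}

Section \ref{sec:prev} reviews earlier results. Section \ref{sec:upper} contains the upper bounds. Section \ref{sec:trade} develops the tool behind the lower bounds, which are proved in Sections \ref{sec:threshold} and \ref{sec:estimation}. Section \ref{sec:concl} lists what remains open.

\section{Previous work}\label{sec:prev}

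Semi-random models with a monotone adversary go back to Blum and Spencer \cite{BS} and to Feige and Kilian \cite{FK}. The work closest to ours in spirit is that of Moitra, Perry and Wein \cite{MPW}. They showed that a monotone adversary strictly shifts the reconstruction threshold of the stochastic block model, without locating the new threshold. Theorem \ref{thm:clusterlower} is a Gaussian counterpart of their result. Its proof is unrelated to their argument, which concerns broadcasting on trees.

Contraction of a whole cluster towards its center was studied by K{\l}opotek and K{\l}opotek \cite{KK}, who showed that it preserves local and global optima of $k$-means. We use the elementary fact behind the local statement, namely that a point moving towards its center does not leave its cell.

Awasthi and Vijayaraghavan \cite{AV} allow a separate factor for every point, $k$ components, and covariances bounded by the identity. They show that Lloyd's algorithm misclassifies $\tilde O(kd/\Delta^4)$ points when $\Delta\ge C\sqrt{\min(k,d)\log N}$. Their lower bound of $\Omega(kd/\Delta^4)$ points concerns locally optimal $k$-means clusterings with $\Delta\ge\sqrt{\log N}$. They also note that their algorithm need not estimate the centers to inverse polynomial accuracy. Our lower bounds concern smaller separations and apply to all procedures. We return to their range at the end of Section \ref{sec:upper}.

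A perturbation of a Gaussian can sometimes be detected only in the far tails, which leads to very slow rates. This mechanism is known from work on data missing not at random \cite{MVBWS,DKP,VPHK}. There the adversary may reweight the density by a bounded factor. Our adversary must preserve the mass of every ray that leaves a center, and most of our work goes into meeting this constraint exactly.

Two general techniques are borrowed. The estimator of Section \ref{sec:upper} is of minimum distance type \cite{DL}. The last step of Theorem \ref{thm:clusterlower} is the second moment method, as used for pure mixtures by Banks et al.\ \cite{BMVVX}.

\section{What contraction cannot hide}\label{sec:upper}

Throughout, $d\ge3$ and $n=d-1$. We write $\gamma$ for the standard Gaussian measure on $\R^d$, and $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail. The random variable $R$ is the length of a standard Gaussian vector in $\R^n$. Constants $c,C>0$ may change from line to line.

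For a unit vector $v$ and $\tau\ge0$ let
$$\Gamma(v,\tau)=\{x:\ \ip xv\ge\tau\|x-\ip xv v\|\}.$$
For $\tau=0$ this is a half-space. For $\tau>0$ it is a convex cone that contains no line.

Let $N\ge d$ and put $\xi=C_0(d/N)\ln(eN/d)$. We call $(g_1,\dots,g_N)$ \emph{typical} if its empirical measure $\gamma_N$ satisfies
\begin{equation}\label{eq:typical}
|\gamma_N(A)-\gamma(A)|\le\sqrt{\xi\gamma(A)}+\xi\qquad\text{for all }A=\Gamma(v,\tau)+b .
\end{equation}
For a suitable absolute constant $C_0$, a Gaussian sample is typical with probability at least $1-e^{-d}$. Indeed, by the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}, a class with growth function $S$ satisfies \eqref{eq:typical} with probability $1-\delta$ whenever $\xi\ge4\ln(8S(2N)/\delta)/N$. Membership of a point in $A$ is decided by the signs of two polynomials of bounded degree in the $2d+1$ parameters $v,\tau,b$. Any $q$ such polynomials in $p\le q$ variables have at most $(Cq/p)^p$ sign patterns \cite{W,PR}. Hence $S(2N)\le(CN/d)^{2d+1}$.

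\begin{definition}
A vector $\mu'$ is \emph{feasible} for the data if $x_i=\sigma_i'(\mu'+\lambda_i'g_i')$ for all $i$, for some signs $\sigma_i'$, some $\lambda'_i\in[0,1]$ and some typical $(g_1',\dots,g_N')$.
\end{definition}

The true center is feasible with probability at least $1-e^{-d}$, whatever the adversary does. Our estimator returns any feasible vector whose norm is admissible. It remains to compare two feasible vectors.

\begin{lemma}\label{lem:cone}
Let $\mu,\mu'$ be feasible for the same data. Let $\tau>0$, and suppose that $\mu'-\mu$ and $\mu'+\mu$ are nonzero vectors of $\Gamma=\Gamma(v,\tau)$. Then $p=\gamma(\Gamma)$ satisfies
$$p\le\gamma(\Gamma+\mu'-\mu)+\gamma(\Gamma+\mu'+\mu)+3\bigl(\sqrt{\xi p}+\xi\bigr).$$
\end{lemma}

\begin{proof}
Let $b\in\Gamma$ be nonzero, and let $\lambda g\in\Gamma+b$ with $\lambda\in[0,1]$. Then $\lambda\ne0$, since $-b\notin\Gamma$. So $g\in\Gamma+b/\lambda\subseteq\Gamma+b$. In words, contraction cannot move a point into $\Gamma+b$.

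Now suppose that $g_i'\in\Gamma$. Then $\sigma_i'x_i\in\mu'+\Gamma$. If $\sigma_i=\sigma_i'$, this says that $\lambda_ig_i\in\Gamma+\mu'-\mu$, and so $g_i\in\Gamma+\mu'-\mu$. If $\sigma_i=-\sigma_i'$, it gives $-g_i\in\Gamma+\mu'+\mu$ in the same way. Count the indices $i$ and apply \eqref{eq:typical} to the three sets involved. Each has Gaussian measure at most $p$.
\end{proof}

The measures in the lemma are easy to bound. We have $p=\E\,\bar\Phi(\tau R)$. If $\ip bv-\tau\|b\|\ge s\ge0$, then $b\in\Gamma$, and the triangle inequality gives
\begin{equation}\label{eq:shift}
\gamma(\Gamma+b)\le\E\,\bar\Phi(\tau R+s)\le\E\bigl[\bar\Phi(\tau R)\,e^{-\tau Rs}\bigr].
\end{equation}

\begin{theorem}\label{thm:clusterupper}
$\limsup_{\Delta\to0}\Delta^2\ln\alpha^*(\Delta)\le2\ln^22$.
\end{theorem}

\begin{proof}
Fix $u>\ln2$, and choose $\rho_0\in(0,1)$ such that $\theta=2e^{-u(1-\rho_0)}<1$. Let $m=\Delta/2$, $X=u/m$ and $\tau=X/\sqrt n$. Assume that the true noise is typical. Let $\mu'$ be a feasible vector of norm $m$, and put $v=\mu'/m$.

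Suppose that $|\ip\mu v|\le\rho_0m$. Then \eqref{eq:shift} applies to both $b=\mu'\pm\mu$ with $s=m(1-\rho_0)-2m\tau$, which is positive for large $d$. As $d\to\infty$ we have $\tau R\to X$ in probability. So $p\to\bar\Phi(X)$, and Lemma \ref{lem:cone} yields
$$(1-\theta)p\le3\bigl(\sqrt{\xi p}+\xi\bigr)+o(1).$$
This is false if $\xi\le c(u)\bar\Phi(X)$. Since $\xi\to C_0\ln(e\alpha)/\alpha$, that condition holds for some
$$\alpha=\exp\bigl((1+o(1))X^2/2\bigr)=\exp\bigl((2u^2+o(1))/\Delta^2\bigr)\qquad(\Delta\to0).$$

For this $\alpha$ and large $d$ we therefore have $\ip\mu v>\rho_0m$, after changing the sign of $v$ if necessary. Label $x_i$ by the sign of $\ip{x_i}v$. The label is correct whenever $\ip{g_i}v\ge-\rho_0m$, for any $\lambda_i$. By \eqref{eq:typical} the overlap is at least $2\Phi(\rho_0m)-1-4\sqrt\xi$. For small $\Delta$ this is a positive number, bounded away from zero as $d\to\infty$. Finally let $u$ decrease to $\ln2$.
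\end{proof}

\begin{theorem}\label{thm:estupper}
Let $N\ge d^2$, and let $L=\min(d,\ln N)$ exceed a suitable absolute constant. If $1\le\Delta\le\sqrt L$, then $\varepsilon^*(\Delta,d,N)\le\exp(-\Delta\sqrt L/80)$. This error is attained with probability at least $1-e^{-d}$.
\end{theorem}

\begin{proof}
Let $\mu,\mu'$ be any two feasible vectors of norm at least $\Delta/2$. Feasibility is invariant under a change of sign. So we may assume that $\ip\mu{\mu'}\ge0$ and, by symmetry, that $\|\mu'\|\ge\|\mu\|$. Put $b_\pm=\mu'\pm\mu$ and $\varepsilon=\|b_-\|$, and assume $\varepsilon>0$.

We have $\|b_+\|\ge\Delta/2$ and $\ip{b_+}{b_-}\ge0$. The unit vector $v$ that bisects the angle between $b_+$ and $b_-$ thus satisfies $\ip{b_\pm}v\ge\|b_\pm\|/\sqrt2$. Take $X=\sqrt L/10$ and $\tau=X/\sqrt n\le1/5$. Then \eqref{eq:shift} applies with $s=\|b_\pm\|/2$. The Chernoff bound gives $\Pr(R<\sqrt n/2)\le e^{-d/5}$, so
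$$\gamma(\Gamma+b_\pm)\le p\,e^{-X\|b_\pm\|/4}+e^{-L/5}.$$
By Jensen's inequality $p\ge\bar\Phi(X)\ge e^{-L/100}$. Also $\xi\le C_0N^{-1/2}\ln(eN)\le e^{-L/3}$. Dividing the inequality of Lemma \ref{lem:cone} by $p$, we obtain
$$1-e^{-X\varepsilon/4}\le e^{-\Delta\sqrt L/80}+e^{-L/10}\le2e^{-\Delta\sqrt L/80}\le\tfrac12 .$$
Hence $\varepsilon\le(16/X)\,e^{-\Delta\sqrt L/80}$, and $X\ge16$ for large $L$.
\end{proof}

Let us note what this means in the range studied in \cite{AV}. Suppose that $d^{80}\le N\le e^d$ and that the separation is at least $6\sqrt{\ln N}$. Theorem \ref{thm:estupper}, used with $\Delta=\sqrt L$, gives $\|\hat\mu-\mu\|\le1/d$ up to sign. With probability tending to one, all $g_i$ satisfy $\ip{g_i}\mu\ge-m^2/2$ and $\|g_i\|\le3\sqrt d$. Then $\ip{\mu+\lambda_ig_i}{\hat\mu}>0$ for all $i$, and every label is recovered. So for two components the particular bound of \cite{AV} does not extend to all procedures. A gap has to be sought where the components overlap.

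\section{Trading mass between the two clusters}\label{sec:trade}

For a signed measure $P$ let $\check P$ be its image under $x\mapsto-x$, and let $\sym P=(P+\check P)/2$. If the adversary treats the points independently and $\mu+\lambda g$ has law $P$, then the observed points have law $\sym P$. Adding a measure of the form $K-\check K$ to $P$ is therefore invisible. The main constraint on $P$ is that the direction of $x-\mu$ must be uniform. In this section we show how invisible changes can restore that constraint when it is slightly violated.

Let $\mu=m\mathbf e$ with $\|\mathbf e\|=1$. All measures below are invariant under the rotations that fix $\mathbf e$. For a point $x$ off the axis, let $t=\ip x{\mathbf e}$ and let $\rho>0$ be its distance to the axis. As seen from the point $a\mathbf e$, we describe $x$ by
$$r_a=\|x-a\mathbf e\|,\qquad z_a=\sqrt n\,\operatorname{arsinh}\frac{t-a}{\rho}.$$
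Then $\tanh(z_a/\sqrt n)$ is the cosine of the angle between $x-a\mathbf e$ and $\mathbf e$. The direction of $x-a\mathbf e$ is uniform exactly when $z_a$ has the density
$$f(z)=c_n\cosh^{-n}(z/\sqrt n).$$
Here $c\le c_n\le C$, $|(\ln f)'(z)|\le|z|$ and $f(z)\le C/\cosh z$. As $d\to\infty$, $f$ tends to $\varphi$ locally uniformly.

We write $z_\pm,r_\pm$ for $a=\pm m$, and $z,r$ for $a=0$. We also put $\Sigma=(r_++r_-)/2$. Three identities will be used:
\begin{gather}
\partial z_a/\partial a=-\sqrt n/r_a,\label{eq:da}\\
r_a^2=r_+^2+2(m-a)\,r_+\tanh(z_+/\sqrt n)+(m-a)^2,\label{eq:cos}\\
z_--z_+=\sqrt n\,\ln\frac{\Sigma+m}{\Sigma-m}.\label{eq:ellipse}
\end{gather}
The first two are immediate. For the third, the formula $e^{\pm z_a/\sqrt n}=(r_a\pm(t-a))/\rho$ gives
$$e^{(z_--z_+)/\sqrt n}=\frac{r_-+t+m}{r_++t-m}=\frac{r_+-t+m}{r_--t-m},$$
and it remains to add the numerators and the denominators.

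Let $M$ be the reference measure with density $f(z_+)/\sqrt n$ in the coordinates $(z_+,r_+)$. Its Lebesgue density is $(\sqrt n\,|S^{d-1}|\,r_+^n)^{-1}$. For constants $0<a_1<a_2$ we call $\{a_1\sqrt n\le\Sigma\le a_2\sqrt n\}$ the \emph{shell}, and we always assume that $m\le a_1\sqrt n/2$. By \eqref{eq:cos}, on the shell and for $|a|\le m$,
\begin{equation}\label{eq:ratio}
(r_a/r_+)^n\le\exp\Bigl(C\bigl(m\sqrt n\,|\tanh(z_+/\sqrt n)|+m^2\bigr)\Bigr).
\end{equation}

\begin{lemma}\label{lem:trade}
Let $G$ be a $C^1$ function on $\R$ such that $G$ and $G'$ are integrable. There is a signed measure $K$ on the shell such that the $z_+$-marginal of $K-\check K$ has density $G'$, and
$$\Bigl|\frac{dK}{dM}\Bigr|\le C\,\frac{|G'(z_+)|+|G(z_+)|/m}{f(z_+)},$$
where $C$ depends only on $a_1,a_2$.
\end{lemma}

\begin{proof}
The map $(t,\rho)\mapsto(z_+,z_-)$ is a bijection from the half-plane $\rho>0$ onto $\{z_->z_+\}$. By \eqref{eq:ellipse}, the shell is the band $z_--z_+\in I$ for an interval $I$ of length at least $cm$. Choose a smooth probability density $\kappa$ supported in $I$, with $|\kappa|\le C/m$ and $|\kappa'|\le C/m^2$. Let $K$ have, in the coordinates $(z_+,z_-)$, the density
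$$k(z_+,z_-)=\frac{\partial}{\partial z_+}\bigl[G(z_+)\,\kappa(z_--z_+)\bigr].$$
Its integral over $z_-$ is $G'(z_+)$, and its integral over $z_+$ is zero. Since $z_+(-x)=-z_-(x)$, the second fact says that $\check K$ has zero $z_+$-marginal. This proves the first claim.

Next, $|k|\le C(|G'|/m+|G|/m^2)$. Along a ray from $\mu$ we have $|\partial\Sigma/\partial r_+|\le1$, so \eqref{eq:ellipse} gives $|\partial z_-/\partial r_+|\le Cm/\sqrt n$. The density of $K$ in the coordinates $(z_+,r_+)$ is thus at most $C(|G'|+|G|/m)/\sqrt n$ in absolute value.
\end{proof}

\section{Contraction versus the clustering threshold}\label{sec:threshold}

We now want the observed law to be almost rotation invariant. On a sphere of radius $\sqrt n/s$ about the origin, $z_+$ is approximately $z-ms$. Near $z=u/m$, this shift multiplies the Gaussian density by about $e^{-su}$. The next lemma cancels that factor by using several radii and an odd tilt on each of them. It is here that $\ln2$ appears.

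\begin{lemma}\label{lem:profile}
Let $0<\bar u<\ln2$. There are $\eta>0$, a bounded random variable $s\ge1+\eta$ whose density is bounded below on $[1+\eta,1+2\eta]$, and odd functions $h_s$ on $[-\bar u,\bar u]$, Lipschitz uniformly in $s$, such that $\sup_{s,u}|h_s(u)|<1$ and
$$\E\bigl[(1+h_s(u))\,e^{-su}\bigr]=1\qquad\text{for }|u|\le\bar u .$$
\end{lemma}

\begin{proof}
Choose $\eta,\beta\in(0,1/2)$ with $e^{(1+2\eta)\bar u}<2(1-\beta)$, and let $D=2/\sqrt\beta$. Let $w$ be uniform on $[1+\eta,1+2\eta]$. Put $s=w$ with probability $1-\beta$, and $s=w+D$ otherwise. Define
\begin{align*}
h_w(u)&=\frac{\cosh((w+D)u)-(1-\beta)\cosh(Du)-\beta}{(1-\beta)\sinh(Du)},\\
h_{w+D}(u)&=\frac{\beta(\cosh(Du)-1)-(\cosh(wu)-1)}{\beta\sinh(Du)}.
\end{align*}
The numerators are even in $u$ and vanish at $u=0$. So both functions are odd in $u$ and smooth in $(w,u)$. We have
\begin{align*}
(1-\beta)(1+h_w)\sinh(Du)&=\cosh((w+D)u)-(1-\beta)e^{-Du}-\beta,\\
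\beta(1+h_{w+D})\sinh(Du)&=\beta e^{Du}+1-\beta-\cosh(wu).
\end{align*}
Multiply the first line by $e^{-wu}$ and the second by $e^{-(w+D)u}$. The right sides then add up to $\sinh(Du)$. Hence
\begin{equation}\label{eq:profile}
(1-\beta)(1+h_w(u))\,e^{-wu}+\beta(1+h_{w+D}(u))\,e^{-(w+D)u}=1,
\end{equation}
and averaging over $w$ gives the required identity.

Let $0<u\le\bar u$. Since $w\le2\le D$, comparison of power series gives
$$\cosh(wu)-1\le(w/D)^2(\cosh(Du)-1)\le\beta(\cosh(Du)-1).$$
So $0\le h_{w+D}(u)\le\tanh(D\bar u/2)<1$. The numerator of $h_w$ is nonnegative, and \eqref{eq:profile} shows that $1+h_w(u)\le e^{(1+2\eta)\bar u}/(1-\beta)<2$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $0<u_0<\ln2$. There is $\eta>0$ such that, for all small $m$ and all $d\ge d_0(m)$, there are probability measures $P\ll Q$ with the following properties. The measure $Q$ is rotation invariant and is supported in $\{r\le\sqrt n/(1+\eta)\}$. Under $P$ the direction of $x-\mu$ is uniform. The density $\Lambda=d(\sym P)/dQ$ satisfies
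$$\E_Q\bigl[(\Lambda-1)^2\mid r\bigr]\le\delta:=\exp\bigl(-u_0^2/(2m^2)\bigr).$$
\end{lemma}

\begin{proof}
Fix $u_0<u_1<\bar u<\ln2$ and apply Lemma \ref{lem:profile}. Constants may depend on these choices, but not on $m$ or $d$. We take $m$ so small that $ms\le1/2$ always, and we put $X=u_1/m$.

\emph{An approximate solution.} Let $Q$ be the law of a uniform point on the sphere of radius $\sqrt n/s$. Under $Q$ the coordinate $z$ has density $f$ and is independent of $s$. Put
$$P_0=\bigl(1+h_s(mz)\,\mathbf 1\{|z|\le\bar u/m\}\bigr)\,Q .$$
Then $\sym P_0=Q$ and $cQ\le P_0\le2Q$.

Fix $s$ and regard $z_\pm$ as functions of $z$. We have $|r_a-r|\le|a|$ and $r_a^2=r^2-2ar\tanh(z/\sqrt n)+a^2$. Integrating \eqref{eq:da}, we get, as $d\to\infty$ and uniformly in $z$ and $s$,
\begin{equation}\label{eq:limit}
z_\pm=z\mp ms+o(1),\qquad\partial z_+/\partial z=1+o(1).
\end{equation}
Let $p_0$ be the density of $z_+$ under $P_0$. On $|\zeta|\le\bar u/m-1$ it is continuous and converges uniformly to
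$$\E\bigl[(1+h_s(m\zeta+m^2s))\,\varphi(\zeta+ms)\bigr]=\varphi(\zeta)\,\bigl(1+O(m^2)\bigr).$$
The equality uses $\varphi(\zeta+ms)=\varphi(\zeta)e^{-sm\zeta-m^2s^2/2}$ and Lemma \ref{lem:profile} with $u=m\zeta$. So for large $d$ we have $|f-p_0|\le Cm^2\varphi$ on this interval.

\emph{The exact correction.} Let
$$G_0(\zeta)=\int_{-\infty}^\zeta(f-p_0)=-\int_\zeta^\infty(f-p_0).$$
Use the first form for $\zeta\le0$ and the second for $\zeta>0$. For $|\zeta|\le X+1$ and small $m$ this gives
$$|G_0(\zeta)|\le Cm^2\bar\Phi(|\zeta|)+C\bar\Phi(\bar u/m-2)\le Cm^2\varphi(\zeta).$$
Let $\chi$ be a smooth cutoff, equal to $1$ on $[-X,X]$ and to $0$ outside $[-X-1,X+1]$, with $|\chi'|\le2$. Then $G=\chi G_0$ satisfies $|G|,|G'|\le Cm^2f$ for large $d$.

Apply Lemma \ref{lem:trade} with $1/(1+2\eta)<a_1<a_2<1/(1+\eta)$. It gives a measure $K$ with $|K|\le CmM$, supported on the part of the shell where $|z_+|\le X+1$. There the Lebesgue density of $Q$ is at least $c(\sqrt n\,|S^{d-1}|\,r^n)^{-1}$. Since $m(X+1)\le C$, \eqref{eq:ratio} shows that $Q\ge cM$ there. Hence $|K|\le CmQ$, and also $|\check K|\le CmQ$.

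For small $m$, therefore, $P_1=P_0+K-\check K$ is a probability measure. It satisfies $\sym P_1=Q$, and its $z_+$-marginal has density $p_0+G'=f$ on $[-X,X]$.

\emph{The tails.} Let $q$ be the density of $z_+$ under $Q$. Define $P=P_1$ on $\{|z_+|\le X\}$, and $P=(f(z_+)/q(z_+))\,Q$ elsewhere. Now $z_+$ has density $f$ on the whole line, so the direction of $x-\mu$ is uniform.

By \eqref{eq:limit} and the bound on $(\ln f)'$, we have $f(\zeta)/q(\zeta)\le Ce^{Cm|\zeta|}$. As $P_1\le2Q$, it follows that $\Lambda\le Ce^{Cm|z|}$ everywhere. If $|z|\le X-1$, then $|z_\pm|\le X$ and so $\Lambda=1$. Thus
$$\E_Q\bigl[(\Lambda-1)^2\mid r\bigr]\le C\int_{|z|>X-1}e^{Cm|z|}f(z)\,dz .$$
By dominated convergence, $f$ may be replaced by $\varphi$ in the limit $d\to\infty$. The resulting bound is $\exp(-(u_1^2-o(1))/(2m^2))$ as $m\to0$, which is smaller than $\delta$.
\end{proof}

\begin{theorem}\label{thm:clusterlower}
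$\liminf_{\Delta\to0}\Delta^2\ln\alpha^*(\Delta)\ge2\ln^22$.
\end{theorem}

\begin{proof}
Fix $u_0<\ln2$ and a small $m=\Delta/2$, and take $P,Q,\delta$ from Lemma \ref{lem:hide}. We show that the overlap of every procedure tends to zero when $\alpha\le1/(10\delta)$. Since $1/\delta=\exp(2u_0^2/\Delta^2)$, this proves the theorem.

\emph{The adversary.} Given $g$, the adversary draws $r_+$ from its conditional law under $P$, given that $x-\mu$ has the direction of $g$. It sets $\lambda=\min(1,r_+/\|g\|)$. We have $r_+\le\sqrt n/(1+\eta)+m$, which is below $\|g\|$ except with probability $e^{-cd}$. So, up to an error $Ne^{-cd}\to0$ in total variation, the vectors $\sigma_ix_i$ are independent with law $P$. We let $\mu$ be uniform on the sphere of radius $m$, and rotate $P$ along with it.

\emph{Correlations between two centers.} Let $\ell(r)=\E_Q[\Lambda\mid r]\ge1-\sqrt\delta\ge1/2$, and let $\bar Q=\ell Q$. This is a rotation invariant probability measure. Let $A_\mu$ and $H_\mu$ be the even and the odd part of $dP/d\bar Q$. Given $\mu$, a pair $(\sigma,x)$ has density $A_\mu(x)+\sigma H_\mu(x)$ with respect to a uniform sign and $\bar Q$. In $L^2(\bar Q)$ we have
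$$\|A_\mu-1\|^2=\E_Q\bigl[\operatorname{Var}_Q(\Lambda\mid r)/\ell(r)\bigr]\le2\delta,\qquad\|H_\mu\|^2\le\|A_\mu\|^2\le2 .$$

Expand these functions in spherical harmonics on each sphere. Then $A_\mu-1$ contains only degrees $j\ge2$, and $H_\mu$ only degrees $j\ge1$. Let $\mu'$ be a second center and $\vartheta=\ip\mu{\mu'}/m^2$. The normalized zonal harmonics of degree $j$ about $\mu$ and $\mu'$ have inner product $\E(\vartheta+i\sqrt{1-\vartheta^2}\,U)^j$, where $U$ is a coordinate of a uniform unit vector in $\R^n$. This is Laplace's formula for the Gegenbauer polynomials \cite[Chapter 2]{AH}.

Put $\omega=\vartheta^2+1/n$. The base of the power has modulus at most $1$, and its mean square modulus is at most $\omega$. So the inner product has modulus at most $\sqrt\omega$ for $j\ge1$, and at most $\omega$ for $j\ge2$. Consequently
$$\ip{H_\mu}{H_{\mu'}}^2\le4\omega,\qquad0\le\ip{A_\mu}{A_{\mu'}}\le1+2\delta\omega .$$

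\emph{The overlap.} Let $\hat\sigma$ be computed from the data, and let $\mu'$ be an independent copy of $\mu$. By the Cauchy--Schwarz inequality,
\begin{align*}
\bigl(\E[\hat\sigma_1\hat\sigma_2\sigma_1\sigma_2]\bigr)^2
&\le\E_{\bar Q^{\otimes N}}\Bigl(\E_\mu\,H_\mu(x_1)H_\mu(x_2)\prod_{i>2}A_\mu(x_i)\Bigr)^2\\
&=\E_{\mu,\mu'}\ip{H_\mu}{H_{\mu'}}^2\ip{A_\mu}{A_{\mu'}}^{N-2}
\le4\,\E\bigl[\omega\,e^{2\delta N\omega}\bigr].
\end{align*}
For large $d$ we have $2\delta N\le d/4$. The even moments of $\sqrt d\,\vartheta$ are at most those of a standard normal variable, so the last expression is $O(1/d)$. The same holds for every pair of distinct indices. The expected square of the overlap is thus at most $1/N+O(d^{-1/2})$, which tends to zero.
\end{proof}

Strong contraction was needed only for the sharp constant. In the formulas of Lemma \ref{lem:profile}, take any small $\eta$, together with $\beta=1/2$ and $D=2\eta$. Identity \eqref{eq:profile} still holds. Since $h_s(0)=0$, we have $|h_s|\le1/2$ on some interval $[-\bar u,\bar u]$ that depends on $\eta$. The rest of the argument is unchanged and gives a threshold of at least $\exp(c(\eta)/\Delta^2)$ for small $\Delta$. Now $s\le1+4\eta$, so with probability tending to one all $\lambda_i$ exceed $1-4\eta$.

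\section{Contraction versus estimation of the centers}\label{sec:estimation}

At larger separations the clusters can be found. We show that the distance between their centers still cannot be measured accurately, even when the axis is known.

\begin{theorem}\label{thm:estlower}
There are absolute constants $c_1,C_1>0$ with the following property. Let $L=\min(d,\ln N)$ and $1\le\Delta\le c_1\sqrt L$. Then
$$\varepsilon^*(\Delta,d,N)\ge\tfrac12\exp\bigl(-C_1\Delta\sqrt L\bigr).$$
If $L=d$, the bound is witnessed by two centers and two adversaries that produce exactly the same distribution of the data.
\end{theorem}

\begin{proof}
By taking $c_1$ small we may assume that $d$ and $L$ are large and that $\Delta/\sqrt d$ is small. Let $\varepsilon=\exp(-C_1\Delta\sqrt L)$, $\mu_0=(\Delta/2)\mathbf e$ and $\mu=(\Delta/2+\varepsilon)\mathbf e$. All coordinates refer to $\mu$. For the center $\mu_0$, the adversary draws $\lambda$ uniformly from $[1/4,1/2]$. Let $P_0$ be the law of $\mu_0+\lambda g$. We construct an adversary for $\mu$ that imitates $\sym P_0$.

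Put $X=\infty$ if $L=d$, and $X=9\sqrt L$ otherwise. In the second case,
\begin{equation}\label{eq:tail}
\int_{|\zeta|>X}f=2\,\E\,\bar\Phi\bigl(R\sinh(X/\sqrt n)\bigr)\le\cosh^{-n}(X/\sqrt n)\le\frac1{10N},
\end{equation}
because $\ln\cosh y\ge\min(y^2,y)/3$ for $y\ge0$. Write $y=\zeta/\sqrt n$ and $B=10\sqrt L$. In both cases $\sqrt n\,|\tanh y|\le B$ whenever $|\zeta|\le X+1$. We may assume that $\varepsilon B\le1$.

\emph{The defect.} Under $P_0$ we have $\sinh(z_+/\sqrt n)=(\ip g{\mathbf e}-\varepsilon/\lambda)/R$, where $R$ is the length of the part of $g$ orthogonal to $\mathbf e$. Hence
\begin{align*}
G_0(\zeta):=\int_{-\infty}^\zeta f-P_0(z_+\le\zeta)
&=-\E\int_0^{\varepsilon/\lambda}\varphi(R\sinh y+s)\,ds\\
&=-\cosh^{-n}(y)\;\E\int_0^{\varepsilon/\lambda}\varphi(s)\,e^{-sR\tanh y}\,ds .
\end{align*}
The last step uses $\E[e^{-R^2\sinh^2(y)/2}\psi(R)]=\cosh^{-n}(y)\,\E\,\psi(R/\cosh y)$, which holds for any function $\psi\ge0$ by rescaling.

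For $|\zeta|\le X+1$, the exponent $-sR\tanh y$ is at most $4R/\sqrt n$ in absolute value. Also $\E[(1+R/\sqrt n)e^{4R/\sqrt n}]\le C$. So $|G_0|\le C\varepsilon f$ there, and differentiation gives $|G_0'|\le C\varepsilon Bf$.

\emph{The correction.} Let $G=\chi G_0$, with $\chi$ as in the proof of Lemma \ref{lem:hide}, or $\chi=1$ if $X=\infty$. Apply Lemma \ref{lem:trade} with $a_1=0.3$ and $a_2=0.45$. Since $m\ge1/2$, we obtain $|K|\le C\varepsilon BM$.

On the shell, the distances to $\pm\mu_0$ and $\pm\mu$ lie in $[0.28\sqrt n,0.47\sqrt n]$. On this interval $\lambda\|g\|$ has density at least $c/\sqrt n$. So $P_0$ and $\check P_0$ have Lebesgue densities at least $c(\sqrt n\,|S^{d-1}|\,r_a^n)^{-1}$, with $a=\Delta/2$ and $a=-\Delta/2$ respectively. By \eqref{eq:ratio}, on the support of $K$,
$$\min(P_0,\check P_0)\ge c\,e^{-C(mB+m^2)}M\ge e^{-C\Delta\sqrt L}M .$$
For large $C_1$ this gives $|K|\le\frac14\min(P_0,\check P_0)$, and so $|\check K|\le\frac14P_0$ as well. Therefore $P_1=P_0+K-\check K$ is a probability measure with $P_1\ge P_0/2$. It equals $P_0$ off the shell, it satisfies $\sym P_1=\sym P_0$, and its $z_+$-marginal has density $f$ on $|z_+|\le X$.

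\emph{The adversary.} Consider a ray from $\mu$ with $|z_+|\le X$. The measures $P_1$ and $\mathcal N(\mu,I)$ give its direction the same density. We claim that along the ray, $r_+$ is stochastically smaller under $P_1$. The density of $P_0$ with respect to $\mathcal N(\mu,I)$ is
$$\E_\lambda\Bigl[\lambda^{-d}\exp\Bigl(\frac{r_+^2}2-\frac{\|x-\mu_0\|^2}{2\lambda^2}\Bigr)\Bigr].$$
For $r_+\le\sqrt n/2$, the values $\lambda\in[0.45,0.5]$ alone contribute at least $\frac15\,2^de^{-0.65d}\ge2$. So the density of $P_1$ with respect to $\mathcal N(\mu,I)$ is at least $1$ there. For $r_+\ge\sqrt n/2$ we are off the shell, and the exponent above is decreasing in $r_+$, since its derivative is at most $r_+-4(r_+-\varepsilon)$. The difference of the two radial densities thus changes sign once, from positive to negative. This proves the claim.

By the quantile coupling, the adversary for $\mu$ can therefore produce exactly $P_1$ on these rays, with factors $\lambda\le1$. On the other rays it does nothing. By \eqref{eq:tail}, the resulting law is within $1/(10N)$ of $P_1$ in total variation, and it equals $P_1$ if $L=d$.

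So the laws of the $N$ observed points under $\mu_0$ and under $\mu$ are within $1/10$ of each other. An estimator with error below $\varepsilon/2$ would distinguish them with probability at least $2/3$ in both cases. That would require a total variation distance of at least $1/3$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Moving points towards their own centers helps a classifier that knows the centers, but it makes the centers much harder to learn. Where two clusters overlap, the adversary can trade mass between them without changing what is observed. The information that is sure to survive lies in narrow cones, which one cluster reaches far more often than the other. Counting points in such cones is optimal in the exponent: exactly so for the clustering threshold, and up to a constant factor for estimation.

Several questions remain open.
\begin{itemize}
\item We have determined $\alpha^*(\Delta)$ only asymptotically. We do not know its value at a fixed $\Delta$, nor whether it exceeds the threshold of the pure model at every $\Delta$.
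\item The constants in the exponents of Theorems \ref{thm:estupper} and \ref{thm:estlower} do not match.
\item Our estimator searches over all feasible centers. We do not know how many samples a polynomial time algorithm needs.
\item Two spherical components suffice to separate the two models. The size of the gap for $k$ components, or for unknown covariances, is not determined here.
\end{itemize}

\end{document}
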